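\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Does Flatness Generalize?\\ Tight Bounds for Sharpness-Aware Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-aware methods look for a model whose training loss stays small when its weights are perturbed. We ask whether its test loss then stays small under perturbations too. We work in the model of smooth stochastic convex optimization with a flat minimum introduced by \citet{svk}, who proved that Sharpness-Aware Gradient Descent (SA-GD) reduces the worst perturbed \emph{empirical} risk at rate $O(1/T)$. We show that the rate for the worst perturbed \emph{population} risk is $\Theta(\eta+1/\sqrt{\eta T})$, for step size $\eta$, sample size $n$ and $1\le\eta T\le n$. A constant step size therefore gives no convergence, and the best step size gives $\Theta(T^{-1/3})$, however large the sample is. In our hard instance every iterate has zero population risk, so only the flatness overfits. More generally, when perturbations are computed on micro-batches of size $m$, the rate is $\Theta(\eta+1/(\eta T)+\sqrt{m/(n\eta T)})$. In contrast, one pass over single examples attains the minimax rate $\Theta(1/n)$.
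\end{abstract}

\section{Introduction}

A flat minimum is a solution that remains good after its weights are changed slightly \citep{hs}. Sharpness-aware training \citep{foret} pursues such solutions by minimizing the \emph{sharpness-aware empirical risk} (SAER), $F_S^r(w)=\max_{\|v\|\le r}F_S(w+v)$, where $F_S$ is the empirical risk on a sample $S$. This objective certifies flatness on the sample. A model that is perturbed after training, however, is evaluated on new data. The relevant quantity is then the \emph{sharpness-aware population risk},
\[
F^r(w)=\max_{\|v\|\le r}F(w+v),
\]
where $F$ is the population risk.

\citet{svk} recently studied flatness in stochastic convex optimization (SCO), with smooth non-negative losses that vanish on a ball of radius $\rho$. One of their algorithms is SA-GD, which is subgradient descent on the SAER. For $r\le\rho$ they prove that it minimizes the SAER at the fast rate $O(1/T)$, although the SAER is not smooth. They also give upper and lower bounds on the unperturbed risk $F$ of its output.

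These results leave open whether the minimum found is flat for the population. By smoothness, $F^r\le2F+\beta r^2$, where $\beta$ is the smoothness parameter. But every population minimizer, however sharp, has $F^r\le\beta r^2/2$. A bound on $F$ therefore says nothing about flatness.

We determine how much of the empirical guarantee carries over. Flatness does generalize, but at best at the square root of the empirical rate. The cause is that SA-GD responds only to the single sharpest direction of the sample. While flattening that direction, it can move toward another one that is sharp for most of the population and for only a few training examples.

\subsection{Summary of contributions}

In this summary, the smoothness, the distance from the initial point to the flat minimum, and the radii $r=\rho$ all equal one.

\begin{enumerate}[label=(\roman*)]
\item We construct an instance on which the output $\widehat w$ of SA-GD satisfies
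\[
F(\widehat w)=0,\qquad F_S^r(\widehat w)\le\frac1{\eta T},\qquad F^r(\widehat w)=\Omega\Big(\eta+\frac1{\sqrt{\eta T}}\Big)
\]
(Theorem~\ref{thm:lower}). This holds for every sample size and every rule for choosing among the worst perturbations. The dimension is polynomial in $n$ and independent of $T$.

\item We prove a matching dimension-free upper bound for $1\le\eta T\le n$ (Theorem~\ref{thm:upper}). With the best step size, the population rate of SA-GD is thus $\Theta(T^{-1/3})$ (Corollary~\ref{cor:tuned}).

\item Both bounds extend to the variant that computes a separate perturbation for each micro-batch of $m$ examples. Its rate is $\Theta(\eta+1/(\eta T)+\sqrt{m/(n\eta T)})$. For $\eta=1/n$ and $T=n^2$, this is $\Theta(\sqrt m/n)$, while the SAER is $O(1/n)$ for every $m$.

\item We observe that $n$ single-example steps attain the minimax rate $\Theta(1/n)$ (Theorem~\ref{thm:onepass}). By (i), SA-GD needs $\Omega(n^3)$ full-batch steps to match it.
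\end{enumerate}

To our knowledge, these are the first matching bounds on the population flatness achieved by SA-GD.

\subsection{Related work}

\paragraph{Generalization of sharpness-aware methods.}
The closest work is \citet{svk}, whose model and regret argument we use. Their lower bound for SA-GD concerns $F$. It requires $r>\rho$, dimension $2^nT$, and a particular sample-dependent choice of perturbations. Their upper bound contains a term $\eta\beta^2r^2T$, which exceeds $\beta r^2$ once $\eta\beta T>1$. They also show that SAM, the gradient-based approximation of SA-GD, can stop at a point that is sharp even on the sample. For that reason we study exact perturbations. The guarantees of \citet{foret}, \citet{nr}, \citet{tan} and \citet{sunlin} likewise concern the unperturbed population risk.

\paragraph{Micro-batches.}
\citet{foret} and \citet{af} observed that computing perturbations on smaller batches improves test performance, an effect known as $m$-sharpness. Analyses of this effect include the implicit regularizers derived by \citet{wen} and \citet{luo}. We measure a different cost of a large $m$, in terms of $F^r$.

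\paragraph{Generalization in minimax learning.}
The function $F^r$ is the primal risk of a stochastic minimax problem. Stability controls such a risk when the inner problem is strongly concave \citep{fo,lyyy}. For concave inner problems, \citet{opzz} bound the generalization gap by the square root of the stability parameter. They also note that nothing is lost when the maximum and the expectation commute, as they do for per-example perturbations. Our inner problem maximizes a \emph{convex} function, and our lower bound follows the actual trajectory of a fixed algorithm.

\paragraph{Lower bounds and stability in SCO.}
Our term $\eta$ is a counterpart of the instability of subgradient descent \citep{bfgt,akl}. Our construction borrows nearly orthogonal directions from \citet{feldman}, and the idea of writing the sample into the iterate from \citet{ssk} and \citet{livni}. See \citet{bl} for recent progress in that line. Its motion resembles the bouncing and drifting that \citet{blb} found for SAM. Our upper bound combines the monotonicity argument of \citet{bfgt} with self-bounding arguments for smooth losses \citep{sst,ly}.

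\section{Problem setup}

A loss $f:\R^d\times\mathcal Z\to[0,\infty)$ and a distribution $\mathcal D$ on $\mathcal Z$ define the population risk $F(w)=\E_{z\sim\mathcal D}f(w,z)$. The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from $\mathcal D$. For a collection $E$ of examples, $F_E$ is their average loss. For any function $g$ we write $g^r(w)=\max_{\|v\|\le r}g(w+v)$. If $g$ is convex, so is $g^r$.

\begin{definition}[flat instances]
The class $\mathcal P(\beta,D,\rho)$ consists of the pairs $(f,\mathcal D)$, in any dimension, with the following properties. Each $f(\cdot,z)$ is convex and has a $\beta$-Lipschitz gradient. There is a point $w^\star$ with $\|w^\star\|\le D$ such that $f(w,z)=0$ for all $z$ and all $w$ with $\|w-w^\star\|\le\rho$.
\end{definition}

This is the flatness condition of \citet{svk}, with the common center made explicit. For $r\le\rho$ we have $F^r(w^\star)=0$, so $F^r$ is also the excess risk. We consider three algorithms, all started at $w_1=0$.

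\begin{itemize}[leftmargin=*]
\item \textbf{Micro-batch SA-GD ($m$-SA-GD).} Let $n=mM$, and split $S$ into consecutive micro-batches $S_1,\dots,S_M$ of size $m$. The update is
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\frac\eta M\sum_{b=1}^M\nabla F_{S_b}(w_t+v_{t,b}),\qquad v_{t,b}\in\arg\max_{\|v\|\le r}F_{S_b}(w_t+v).
\end{equation}
This is subgradient descent on $\Phi=\frac1M\sum_bF_{S_b}^r$. Note that $\Phi\ge F_S^r$.
\item \textbf{SA-GD.} This is the case $m=n$.
\item \textbf{One-pass SA-GD.} For $t=1,\dots,n$, take one SA-GD step on $f(\cdot,z_t)$, without looking at later examples.
\end{itemize}

\paragraph{Notation.}
The output is $\widehat w=\frac1T\sum_{t=1}^Tw_t$. A \emph{suffix average} is the mean of $w_s,\dots,w_T$ for some $s\le T$. Norms are Euclidean and $[x]_+=\max\{x,0\}$. We set
\[
\tau=\eta\beta T,\qquad \mathcal E=\eta\beta+\frac1\tau+\sqrt{\frac m{n\tau}}.
\]

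\section{SA-GD: Flat on the sample, sharp on the population}\label{sec:lower}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m$ divide $n$, and let $\beta,D,r>0$, $\eta\le1/(4\beta)$ and $\tau\ge1$. There is an instance in $\mathcal P(\beta,D,r)$, of dimension $O(n^2\log(2n))$, such that with probability at least $3/4$ over $S$, for every choice of the maximizers in \eqref{eq:update}, every suffix average $\bar w$ satisfies
\[
F(\bar w)=0,\qquad F_S^r(\bar w)\le\frac{\beta D^2}\tau,\qquad F^r(\bar w)\ge c\beta\min\{r^2,D^2\mathcal E\}.
\]
For $m=n$, the same holds with $1/\sqrt\tau$ in place of $\mathcal E$ on an instance in $\mathcal P(\beta,D,\rho)$ with $\rho=r+\min\{r,D\}/400$.
\end{theorem}

The minimum with $r^2$ is necessary, because $F(\bar w)=0$ implies $F^r(\bar w)\le\beta r^2/2$. Thus for $r^2\le D^2\mathcal E$, the output is as sharp as a population minimizer can be, up to a constant. This includes $r=\rho=D$ with the step size $\eta=1/(4\beta)$, where the SAER is $O(\beta D^2/T)$. The last statement shows that the square root persists when the true flatness radius exceeds $r\le D$ by a constant factor. The full proof is in Appendix~\ref{app:lower}.

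\begin{proof}[Proof sketch]
Take $\beta=D=1$ and $m=n$. Each example owns several groups of halfspaces, and its loss grows with the distance from them. The iterates stay inside all the halfspaces, so their population risk is zero. The ball of radius $r$ around an iterate does cross some boundaries. We separate the normals so that one perturbation can cross the boundaries of only one group. SA-GD then reacts only to the group of highest \emph{score}: the fraction of the sample that owns it, times the loss it can cause.

For each possible sample $A$ we choose a unit vector $u_A$. These vectors vary gradually with $A$, and become nearly orthogonal once $k$ elements are exchanged. There are two groups for each $A$.

The \emph{drivers} of $A$ are owned by the elements of $A$ and form a narrow funnel. SA-GD bounces between the walls of the funnel of $S$, at a score of order $1/\tau$, and drifts a distance of order $\gamma$ along $u_S$. A rival funnel with $j$ exchanged elements has lost a fraction $j/n$ of its owners in $S$. The drift along $u_S$ relieves it less, which gives it a relative advantage of order $\gamma^2j/k$. The run therefore stays in the funnel of $S$ if $\gamma^2\lesssim k/n$.

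The \emph{probe} of $A$ is owned by the elements outside $A$. It can be crossed, to a depth of order $\gamma$, only when the iterate is aligned with $u_A$. The probe of $S$ thus gives $F^r\gtrsim\gamma^2$. Any probe that can be crossed has fewer than $k$ owners in $S$, so its score is at most of order $\gamma^2k/n$. SA-GD never sees it if this is below the score of the drivers. The two conditions allow $\gamma^4\approx1/\tau$.

For the term $\eta$, we use the overshoot of each bounce. It also favors the current funnel, and it allows $\gamma^2\approx\eta$ with $k=1$. For $m<n$, the first step writes $S$ into the iterate, so that all micro-batches drift along the same $u_S$.
\end{proof}

\section{SA-GD: A matching upper bound}\label{sec:upper}

We next show that no instance is worse.

\begin{theorem}\label{thm:upper}
Consider any instance in $\mathcal P(\beta,D,\rho)$. Let $\eta\le1/(4\beta)$ and $1\le\tau\le n$, and put $R^2=D^2+4\tau[r-\rho]_+^2$. For every measurable choice of maximizers, $m$-SA-GD satisfies
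\[
\E F^r(\widehat w)\le400\,\beta R^2\mathcal E.
\]
\end{theorem}

For $r\le\rho+O(D/\sqrt\tau)$ the bound is $O(\beta D^2\mathcal E)$. Together with Theorem~\ref{thm:lower}, this shows that the worst case over $\mathcal P(\beta,D,r)$ is $\Theta(\beta D^2\mathcal E)$ whenever $r^2\ge D^2\mathcal E$. The proof is in Appendix~\ref{app:upper}.

\begin{proof}[Proof sketch]
Take $\beta=R=1$ and $m=n$. Remove a random block of $k$ examples and rerun the algorithm. A worst perturbation for the full sample is nearly worst for the remaining examples. We use this to show that the output moves by $O(\eta+k/n)$ in expected squared distance. The removed block is a valid test set for the new output, even after its worst population perturbation. Near the original output, every perturbed loss of the block is at most $n/k$ times the SAER. This gives $O(\eta+k/n+n/(k\tau))$, and we choose $k\approx n/\sqrt\tau$.
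\end{proof}

The usual leave-one-out reasoning gives the wrong answer here. With $\eta=1/n$ and $\tau=n$, the SAER and the expected squared effect of removing one example are both $O(1/n)$. Yet Theorem~\ref{thm:lower} gives $F^r=\Omega(1/\sqrt n)$. Optimizing the step size yields the following rate.

\begin{corollary}\label{cor:tuned}
Let $T\ge16$, $n\ge T^{2/3}$ and $r\ge DT^{-1/6}$. Then $m$-SA-GD satisfies
\[
\inf_{0<\eta\le1/(4\beta)}\ \sup_{\mathcal P(\beta,D,r)}\E F^r(\widehat w)=\Theta\bigg(\beta D^2\Big(\frac1{\sqrt T}+\Big(\frac m{nT}\Big)^{1/3}\Big)\bigg).
\]
For SA-GD this is $\Theta(\beta D^2T^{-1/3})$. The lower bound holds for every $n$.
\end{corollary}

\section{One-pass SA-GD: Optimal population flatness}\label{sec:onepass}

The slow rates above come from the algorithm, not from the learning problem. A standard online-to-batch argument shows that fresh examples remove the difficulty.

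\begin{theorem}\label{thm:onepass}
On every instance in $\mathcal P(\beta,D,r)$, one-pass SA-GD with $\eta=1/(4\beta)$ satisfies $\E F^r(\widehat w)\le4\beta D^2/n$. For every learning algorithm, there is an instance in this class on which its output $w$ satisfies $\E F^r(w)\ge\beta D^2/(16n)$.
\end{theorem}

The proof is in Appendix~\ref{app:onepass}. In the normalization $\beta=D=r=1$, accuracy $\varepsilon$ takes $O(1/\varepsilon)$ single-example steps. It takes $\Omega(1/\varepsilon^3)$ steps of SA-GD, at any sample size.

\section{Discussion and Limitations}

A model can have zero population risk and be nearly flat on the sample, while being maximally sharp on the population up to a constant. SA-GD can produce such a model on a smooth convex problem, even when it is given the correct radius and exact perturbations. Our bounds quantify how far smaller steps and smaller micro-batches correct this.

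\paragraph{Limitations.}
The lower bound is a worst-case statement. Its instance depends on the parameters of the algorithm, and we have not optimized the constants. We treat constant step sizes and a fixed partition into micro-batches. The bounds match over $\mathcal P(\beta,D,r)$ when $1\le\tau\le n$ and $r^2\ge D^2\mathcal E$. We do not claim that all three terms remain necessary when $\rho$ is much larger than $r$.

\paragraph{Open questions and future work.}
Our results do not decide whether SA-GD can reach $O(1/n)$ with $n^3$ or more steps, or whether long runs overfit first. The rate for micro-batches that are reshuffled at every step is also open. Finally, we do not know whether the dimension in Theorem~\ref{thm:lower} can be made linear in $n$.

\appendix

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Running the algorithm with parameters $(\eta,r)$ on $\beta D^2f(w/D,z)$ is a rescaling of running it with $(\eta\beta,r/D)$ on $f$. We may therefore take $\beta=D=1$. Then $\tau=\eta T$ and $T\ge4$. We also assume $r\ge4/\sqrt\tau$, and remove this assumption at the end.

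Let $\mathcal D$ be uniform on $\mathcal Z=[N]$, where $N=2n^2$. The letter $A$ denotes an $n$-element subset of $[N]$, and $B$ denotes an $m$-element subset.

\subsection{The hard instance}

\begin{lemma}\label{lem:vectors}
\begin{enumerate}[label=(\roman*)]
\item For every real $k>0$ there are unit vectors $u_A$, in dimension $O(n\log N)$, such that
\[
1-\ip{u_A}{u_{A'}}\le\frac{4|A\setminus A'|}k\ \text{ for all }A,A',\qquad|\ip{u_A}{u_{A'}}|\le\frac14\ \text{ if }|A\setminus A'|\ge k.
\]
\item There are unit vectors $\xi_B$, in dimension $O(N\log N)$, such that $|\ip{\xi_B}{\xi_{B'}}|\le|B\cap B'|/m$ for all $B,B'$, and $|\ip{\xi_B}{\xi_{B'}}|\le1/4$ for $B\ne B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gaussian kernel is positive semidefinite, and $|A\setminus A'|=\frac12\|\mathbf 1_A-\mathbf 1_{A'}\|^2$. Hence there are unit vectors $U_A$ with $\ip{U_A}{U_{A'}}=e^{-3|A\setminus A'|/k}$. By the lemma of \citet{jl}, any $P\ge2$ vectors admit a linear map $\Pi$ into dimension $O(\log P)$ that multiplies each of their squared norms by a factor in $[0.9,1.1]$. Apply it to all $U_A$ and $U_A\pm U_{A'}$, and set $u_A=\Pi U_A/\|\Pi U_A\|$.

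By polarization, $\Pi$ changes each inner product by at most $0.1$. For $|A\setminus A'|\ge k$ this gives $|\ip{u_A}{u_{A'}}|\le(e^{-3}+0.1)/0.9<1/4$. Nonzero vectors satisfy $\|x-y\|^2\ge\|x\|\|y\|\,\big\|x/\|x\|-y/\|y\|\big\|^2$. Therefore
\[
1-\ip{u_A}{u_{A'}}\le\tfrac{11}9\big(1-\ip{U_A}{U_{A'}}\big)\le4|A\setminus A'|/k.
\]

(ii) Let $L=\lceil64\ln N\rceil$. Give $\xi_B\in\R^{[N]\times[L]}$ independent uniform entries $\pm1/\sqrt{mL}$ on $B\times[L]$, and zeros elsewhere. The first bound always holds. By Hoeffding's inequality, a given pair violates the second with probability at most $2e^{-mL/32}\le2N^{-2m}$. There are fewer than $N^{2m}/2$ pairs.
\end{proof}

\paragraph{Parameters.}
Let $\nu=\min\{1,\sqrt{\tau/M}\}$, so that $1\le\nu\sqrt M\le\sqrt\tau$. The instance depends on numbers $\theta,k>0$ and $0<\gamma\le\min\{1,r\}$, which we choose later subject to three conditions:
\begin{align}
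&\frac1{6\sqrt\tau}\le\theta\le\min\Big\{\frac1{6\nu\sqrt M},\frac r{20}\Big\};\tag{C1}\\
&k\ge\frac{4\gamma^2n}{\nu^2}\quad\text{or}\quad\gamma^2\le\frac\eta{36\tau\theta^2};\tag{C2}\\
&\gamma^2\min\{1,j/m\}\le4/\tau\quad\text{for every integer }0\le j<k.\tag{C3}
\end{align}
Define
\[
\ell=\frac1{300},\qquad\delta=\frac\ell T,\qquad G=\frac\ell{\tau\theta},\qquad\Lambda=\eta G,\qquad\epsilon=\frac{\theta\delta}4.
\]
From these definitions, (C1) and $\eta\le1/4$, we have
\begin{equation}\label{eq:params}
\theta\le\tfrac16,\qquad G\le0.12\,\theta,\qquad\Lambda\le0.03\,\theta,\qquad\Lambda\theta=\delta,\qquad\epsilon\le\Lambda/144.
\end{equation}

\paragraph{Directions.}
Take $u_A$ and $\xi_B$ from Lemma~\ref{lem:vectors}. Let $\zeta_A$ and $\zeta_A'$ be two copies of the family in part (i) with $k=1$. For nonempty $E\subseteq[N]$, let $\phi_E=\sqrt n\,\mathbf 1_E/|E|\in\R^N$. Place these five families in mutually orthogonal subspaces, and add four further orthonormal directions $e_0,\dots,e_3$. The total dimension is $O(n^2\log(2n))$.

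For $B\subseteq A$, put
\[
\psi_B=4e_0+\nu\phi_B,\qquad\psi_{B,A}=e_0+\nu(2\phi_B-\phi_A)+\gamma u_A.
\]
Their squared norms are $16+\nu^2M$ and $1+\nu^2(4M-3)+\gamma^2$, which do not depend on the sets. By (C1), $\theta^2\|\psi_B\|^2\le17/36$ and $\theta^2\|\psi_{B,A}\|^2\le1/6$. We can thus define $\alpha_1,\alpha>0$ by
\[
\alpha_1^2=\tfrac12-\theta^2\|\psi_B\|^2,\qquad4\alpha^2=\tfrac12-\theta^2\|\psi_{B,A}\|^2,
\]
and $1/12\le\alpha^2\le1/8$.

\paragraph{Constraints.}
A \emph{constraint} is an affine function $h(w)=h(0)+\ip aw$ with $\|a\|=1$. A point $w$ \emph{satisfies} it if $h(w)\le r$. We use the following constraints, for all $B\subseteq A$ and all $\sigma,\sigma'\in\{\pm1\}$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
&\text{normal }a&\text{offset }h(0)\\\hline
\text{driver, type I}&\frac\sigma{\sqrt2}\xi_B-\theta\psi_B+\alpha_1e_1&\theta/2+2\epsilon\\
\text{driver, type II}&\frac\sigma{\sqrt2}\xi_B-\theta\psi_{B,A}+\alpha\zeta_A+\sqrt3\,\alpha e_2&\theta/2+\epsilon\\
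\text{driver, type III}&\frac\sigma{\sqrt2}\xi_B-\theta\psi_{B,A}+2\sigma'\alpha\zeta_A&\theta/2\\
\text{probe }h_A&\frac1{\sqrt2}\zeta_A'+\frac12u_A-\frac12e_3&-\gamma\delta(T-2)/8
\end{array}
\]
All drivers with the same $B$ form one \emph{group}, owned by the examples $z\in B$. Each probe $h_A$ is a group by itself, owned by the examples $z\notin A$.

Every normal has half of its squared norm along its vector $\xi_B$ or $\zeta_A'$. Consequently, normals $a,a'$ from different groups satisfy
\begin{equation}\label{eq:sep}
\ip a{a'}\le\tfrac12\cdot\tfrac14+\tfrac12=\tfrac58.
\end{equation}

\paragraph{The loss.}
Let $K_z$ be the set of points satisfying all drivers owned by $z$. Let $K_z'$ be the corresponding set for the probes. Define
\[
f(w,z)=H\big(\dist(w,K_z)\big)+\tfrac14\dist(w,K_z')^2,\qquad H(s)=\begin{cases}s^2/4,&0\le s\le2G,\\G(s-G),&s\ge2G.\end{cases}
\]
Each summand is a Moreau envelope $\min_y\{g(y)+\frac14\|y-w\|^2\}$ of a closed convex function. For the first, $g=G\dist(\cdot,K_z)$. For the second, $g$ is the convex indicator of $K_z'$. Each summand is therefore convex and $\frac12$-smooth, so $f$ is convex, non-negative and $1$-smooth.

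Let $w^\star=(e_0+e_3)/\sqrt2$. At this point every driver is at most $\theta/2+2\epsilon-\theta/\sqrt2\le-\theta/5$. Every probe is at most $-1/(2\sqrt2)\le-\theta/5$. Hence
\begin{equation}\label{eq:class}
(f,\mathcal D)\in\mathcal P(1,1,r+\theta/5).
\end{equation}

\subsection{The worst perturbation}

For a group $\mathcal C$, let $H_{\mathcal C}=H$ if it consists of drivers, and let $H_{\mathcal C}(s)=s^2/4$ if it is a probe. For a set $E$ of examples, let $p_E(\mathcal C)$ be the fraction of $E$ that owns $\mathcal C$. The \emph{score} of $\mathcal C$ at $w$ is
\[
p_E(\mathcal C)\,H_{\mathcal C}\Big(\big[\max_{h\in\mathcal C}h(w)\big]_+\Big).
\]

\begin{lemma}\label{lem:caps}
Suppose $h(w)\le r/20$ for every constraint $h$. Then $F_E^r(w)$ equals the largest score. If that score is positive, every maximizing perturbation has the form $v=r\nabla h$, where $h$ has the largest value at $w$ within a group $\mathcal C$ of largest score. For this $v$,
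\[
\nabla F_E(w+v)=p_E(\mathcal C)\,H_{\mathcal C}'(h(w))\,\nabla h.
\]
\end{lemma}

\begin{proof}
Fix $\|v\|\le r$. If $w+v$ violates a constraint with normal $a$, then $\ip av>0.95r$. By \eqref{eq:sep}, normals from different groups have $\|a+a'\|\le\sqrt{13/4}<1.9$. So all violated constraints lie in one group. If there are none, every loss vanishes at $w+v$.

Otherwise, let $\mathcal C$ be that group, and let $\bar h=\max_{h\in\mathcal C}h(w)\in(0,r/20]$. An example that does not own $\mathcal C$ has zero loss and zero gradient at $w+v$. For an owner $z$, the only nonzero summand is $H_{\mathcal C}(\dist(w+v,K))$, where $K$ is $K_z$ or $K_z'$ as appropriate.

The point $y=w+(1-\bar h/r)v$ satisfies all constraints in $\mathcal C$. All other constraints hold on the whole segment from $w$ to $w+v$. Thus $y\in K$ and $\dist(w+v,K)\le\bar h$. There are two cases.

Suppose $v=r\nabla h$ for some $h\in\mathcal C$ with $h(w)=\bar h$. Then $w+v$ is at distance $\bar h$ from the halfspace of $h$. So $y$ is its projection onto $K$, the loss of the owner is $H_{\mathcal C}(\bar h)$, and its gradient is $H_{\mathcal C}'(\bar h)\nabla h$.

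For any other $v$, all constraints in $\mathcal C$ hold strictly at $y$. Moving $y$ slightly toward $w+v$ shows that the distance is less than $\bar h$. The loss of the owner is then less than $H_{\mathcal C}(\bar h)$.

Every positive score is attained by a perturbation of the first kind, and the claims follow.
\end{proof}

\subsection{The trajectory}

With probability at least $1-\binom n2/N\ge3/4$, the examples in $S$ are distinct. Assume this event, and regard $S$ and the $S_b$ as sets.

\begin{lemma}\label{lem:traj}
For every choice of maximizers and every $t\le T$, all constraints satisfy $h(w_t)\le r/20$, and $\Phi(w_t)\le1/\tau$. For $2\le t\le T$,
\begin{equation}\label{eq:traj}
\begin{aligned}
w_t={}&\delta\big[(t+2)e_0+(t-1)\nu\phi_S+(t-2)\gamma u_S\big]+\frac\Lambda{\sqrt2M}\sum_{b=1}^M\sigma_{t,b}\,\xi_{S_b}\\
&-\Lambda\alpha_1e_1+\mathbf 1[t\ge3]\,\Lambda\alpha\big((-1)^t\zeta_S-\sqrt3\,e_2\big),
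\end{aligned}
\end{equation}
where $\sigma_{t,b}=0$ for odd $t$ and $\sigma_{t,b}\in\{\pm1\}$ for even $t$.
\end{lemma}

\begin{proof}
We argue by induction from $w_1=0$. Suppose that $t=1$ or that \eqref{eq:traj} holds at time $t$, and fix a micro-batch $S_b$. Call a driver in the group of $S_b$ \emph{scheduled} if it is
\begin{itemize}
\item of type I, when $t=1$;
\item of type II with $A=S$, when $t=2$;
\item of type III with $A=S$ and $\sigma'=(-1)^t$, when $t\ge3$.
\end{itemize}
For even $t$ we also require $\sigma=\sigma_{t,b}$. Write $\lambda_B=|B\setminus S|/m$ and $j_A=|A\setminus S|=|S\setminus A|$.

\medskip\noindent\emph{Step 1: values of the drivers.}
We claim that there is $h^\star\in[0.49\theta,0.53\theta]$ such that, at $w_t$:
\begin{enumerate}[label=(\alph*)]
\item scheduled drivers have value $h^\star$, and all other drivers in their group have smaller values;
\item every driver in the group of any $B$ has value at most $h^\star+2\theta\ell\lambda_B$.
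\end{enumerate}
For $t=1$ this is immediate, with $h^\star=\theta/2+2\epsilon$. Let $t\ge2$. Put $\chi=\Lambda/(2M)$ for even $t$ and $\chi=0$ for odd $t$. By Lemma~\ref{lem:vectors}(ii), the $\xi$-part of any driver contributes at most
\[
\chi\sum_{b'}|B\cap S_{b'}|/m\le\chi.
\]
The vectors $\xi_{S_{b'}}$ are orthogonal. So for $B=S_b$ the contribution equals $\chi$ exactly when $t$ is odd or $\sigma=\sigma_{t,b}$. The $e_1$- and $e_2$-parts contribute at most zero, and exactly zero for scheduled drivers.

Next, set
\begin{align*}
P&=\delta\big[t+2+(t-1)\nu^2+(t-2)\gamma^2\big]\in[0,3t\delta],\\
Q(A)&=\delta\big[(t-1)\nu^2j_A/n-(t-2)\gamma^2(1-\ip{u_A}{u_S})\big].
\end{align*}
Since $\ip{\phi_E}{\phi_S}=|E\cap S|/|E|$, we have
\[
\ip{\psi_{B,A}}{w_t}=P-2\delta(t-1)\nu^2\lambda_B+Q(A),\qquad\ip{\psi_B}{w_t}\ge4\delta(t+2)\ge P+\delta.
\]
Scheduled drivers therefore have value
\[
h^\star=\theta/2+\chi-\theta P+\omega,\qquad\text{where }\omega=\begin{cases}\epsilon,&t=2,\\2\alpha^2\Lambda,&t\ge3.\end{cases}
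\]
This lies in $[0.49\theta,0.53\theta]$, by $P\le3\ell$ and \eqref{eq:params}. A type I driver has value at most $\theta/2+2\epsilon+\chi-\theta(P+\delta)$, which is less than $h^\star$.

A driver of type II or III has value at most $h^\star+2\theta\ell\lambda_B+(X-\omega)$, where
\[
X=-\theta Q(A)+\begin{cases}\epsilon+\alpha\ip{\zeta_A}{w_t},&\text{type II},\\2\sigma'\alpha\ip{\zeta_A}{w_t},&\text{type III}.\end{cases}
\]
It remains to show that $X<\omega$ unless the type, $A$ and (for type III) $\sigma'$ are the scheduled ones. For $t=2$ this holds because $\ip{\zeta_A}{w_2}=0$ and $Q(A)=\delta\nu^2j_A/n$.

For $t\ge3$, every other choice has $X\le\alpha^2\Lambda+\epsilon-\theta Q(A)$. Under the first alternative of (C2), Lemma~\ref{lem:vectors}(i) gives $Q(A)\ge0$. Under the second, $-\theta Q(A)\le2\theta\ell\gamma^2\le\Lambda/18$. In both cases,
\[
\epsilon-\theta Q(A)\le\frac\Lambda{144}+\frac\Lambda{18}=\frac\Lambda{16}<\alpha^2\Lambda.
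\]
Thus $X<\omega$, which proves (a) and (b). In particular, every driver has value at most $\theta\le r/20$.

\medskip\noindent\emph{Step 2: values of the probes.}
We have
\begin{equation}\label{eq:probe}
h_A(w_t)=\frac{\gamma\delta}2\Big([t-2]_+\ip{u_A}{u_S}-\frac{T-2}4\Big).
\end{equation}
This is at most $\gamma\ell/2\le r/20$, and it is at most zero when $j_A\ge k$. Hence Lemma~\ref{lem:caps} applies at $w_t$.

\medskip\noindent\emph{Step 3: scores for $E=S_b$.}
Since $h^\star\ge2G$, the group of $S_b$ has score $V=G(h^\star-G)$. From $\theta/3\le h^\star-G\le\theta$ we get
\[
\frac1{900\tau}\le V\le\frac1{300\tau}.
\]
For $B\ne S_b$, let $\mu=|B\setminus S_b|/m$. Then $\mu>0$ and $\mu\ge\lambda_B$. By (b), the score of the group of $B$ is at most
\[
(1-\mu)\,G(h^\star-G+2\theta\ell\mu)\le(1-\mu)(1+\mu)V<V.
\]
A probe with $j_A\ge k$ has score zero. By (C3), a probe with $j_A<k$ has score at most
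\[
\min\{1,j_A/m\}\cdot\frac{\gamma^2\ell^2}{16}\le\frac{\ell^2}{4\tau}<V.
\]
Lemma~\ref{lem:caps} now gives $F_{S_b}^r(w_t)=V\le1/\tau$. It also gives $\nabla F_{S_b}(w_t+v_{t,b})=Ga_b$, where $a_b$ is the normal of a scheduled driver.

\medskip\noindent\emph{Step 4: the update.}
We have $w_{t+1}=w_t-\frac\Lambda M\sum_ba_b$. Recall that $\Lambda\theta=\delta$, and note that $\frac1M\sum_b\phi_{S_b}=\phi_S$. The $\psi$-parts therefore add $\delta(4e_0+\nu\phi_S)$ at the first step and $\delta(e_0+\nu\phi_S+\gamma u_S)$ at each later step.

The $\xi$-parts create the signs $\sigma_{t+1,b}$ at odd $t$ and cancel them at even $t$. The first step creates the $e_1$-term. The second creates $-\Lambda\alpha(\zeta_S+\sqrt3e_2)$. Each later step reverses the sign of the $\zeta_S$-term. This is \eqref{eq:traj} at time $t+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
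Let $\bar w$ be a suffix average. By Lemma~\ref{lem:traj} and convexity, $\bar w$ satisfies every constraint, so $F(\bar w)=0$. Similarly, $F_S^r(\bar w)\le\Phi(\bar w)\le1/\tau$.

The sequence $[t-2]_+$ is nondecreasing. Its mean over any suffix is therefore at least $\frac{(T-1)(T-2)}{2T}\ge\frac38(T-2)$. By \eqref{eq:probe},
\[
h_S(\bar w)\ge\frac{\gamma\delta(T-2)}{16}\ge\frac{\gamma\ell}{32}.
\]
For every $z\notin S$, the point $\bar w+r\nabla h_S$ is at distance at least $h_S(\bar w)$ from $K_z'$. These examples have total probability at least $1/2$. Hence
\[
F^r(\bar w)\ge\frac18\Big(\frac{\gamma\ell}{32}\Big)^2\ge10^{-9}\gamma^2.
\]

It remains to choose the parameters. The value $\theta=1/(6\sqrt\tau)$ satisfies (C1), since $r\ge4/\sqrt\tau$. With it, both of the following choices are admissible.
\begin{enumerate}[label=(\Alph*)]
\item Take $\gamma^2=\min\{r^2,\eta\}$ and $k=1$. The second alternative of (C2) holds, and (C3) involves only $j=0$.
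\item Take $\gamma^2=\min\big\{r^2,\max\{1/\tau,1/\sqrt{M\tau}\}\big\}$ and $k=4\gamma^2n/\nu^2$. The first alternative of (C2) holds. If $M\ge\tau$, then $\gamma^2\le1/\tau$. If $M<\tau$, then $\nu=1$ and $\gamma^2k/m=4\gamma^4M\le4/\tau$. In either case (C3) holds.
\end{enumerate}
The better choice has $\gamma^2\ge\min\{r^2,\mathcal E/3\}$, which proves the first statement.

For $M=1$, choice (B) remains admissible with $\theta=\min\{1/6,r/20\}$. By \eqref{eq:class}, the flatness radius is then at least $r+\min\{r,1\}/100$. This proves the second statement.

Finally, return to the original units and suppose $r<4D/\sqrt\tau$. Apply the construction with $D'=r\sqrt\tau/4\in[r/4,D)$ in place of $D$. Since $D'^2/\tau=r^2/16$, both lower bounds become $\Omega(\beta r^2)$. The flatness radius in the second statement is at least $r+\min\{r,D'\}/100\ge r+r/400$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

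By rescaling, take $\beta=1$. Every non-negative $1$-smooth function $g$ satisfies
\begin{equation}\label{eq:self}
\|\nabla g(x)\|^2\le2g(x),\qquad g(x)\le2g(y)+\|x-y\|^2.
\end{equation}
The first inequality follows from $0\le g(x-\nabla g(x))\le g(x)-\frac12\|\nabla g(x)\|^2$. The second follows from the first, smoothness and Young's inequality.

Call a function \emph{admissible} if it is convex, non-negative and $1$-smooth, and vanishes on the ball of radius $\rho$ around $w^\star$. The next lemma adapts Lemma~1 of \citet{svk} to several perturbations.

\begin{lemma}\label{lem:regret}
Run \eqref{eq:update} with $\eta\le1/4$, using at step $t$ arbitrary admissible functions $g_{t,b}$ in place of $F_{S_b}$. Let $\Phi_t=\frac1M\sum_bg_{t,b}^r(w_t)$ and $q_t=(w_t-w_{t+1})/\eta$. Then $\|q_t\|^2\le2\Phi_t$ and $\eta\sum_{t=1}^T\Phi_t\le R^2$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:self} and Jensen's inequality. Fix $t$ and $b$, and write $g=g_{t,b}$, $v=v_{t,b}$ and $q=\nabla g(w_t+v)$. Let $v^0$ be the projection of $v$ onto the ball of radius $\rho$ around the origin. Since $g(w^\star+v^0)=0$, convexity gives $\ip q{w_t+v-w^\star-v^0}\ge g^r(w_t)$. By Young's inequality and \eqref{eq:self},
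\[
\ip q{w_t-w^\star}\ge g^r(w_t)-\tfrac18\|q\|^2-2[r-\rho]_+^2\ge\tfrac34g^r(w_t)-2[r-\rho]_+^2.
\]
Averaging over $b$ and expanding the square yields
\[
\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-(\tfrac32-2\eta)\eta\Phi_t+4\eta[r-\rho]_+^2.
\]
Sum over $t$ and use $\frac32-2\eta\ge1$.
\end{proof}

\subsection{Stability under removal of a block}

Fix an integer $1\le k\le m$ and let $p=k/m$. Independently of the sample and the run, draw a uniform $b\in[M]$ and a uniform set $J$ of $k$ positions in $S_b$. Let $F_J$ be the average loss at those positions, and set
\[
\widetilde F=(1+p)(F_{S_b}-pF_J).
\]
This is a non-negative combination of the losses of $S_b$ outside $J$, with total weight $1-p^2$. It is therefore admissible.

Let $w_t'$ be the iterates of \eqref{eq:update} with $F_{S_b}$ replaced by $\widetilde F$, using the lexicographically smallest maximizers. Their average $\widehat w'$ does not depend on the examples in $J$.

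\begin{lemma}\label{lem:stab}
If $\tau\le n$, then
\[
\E\|\widehat w-\widehat w'\|^2\le R^2\Big(16\eta+\frac{40p}M+\frac{8p^4\tau}{M^2}\Big).
\]
\end{lemma}

\begin{proof}
We begin with an approximate monotonicity property. Let $g$ be convex and differentiable. Let $\|v\|,\|v'\|\le r$ satisfy $g(w+v)\ge g^r(w)-\kappa$ and $g(w'+v')=g^r(w')$. By convexity,
\[
\ip{\nabla g(w+v)}{w-w'}\ge g(w+v)-g(w'+v)\ge g^r(w)-\kappa-g^r(w').
\]
Adding the analogous inequality at $w'$ gives
\begin{equation}\label{eq:mono}
\ip{\nabla g(w+v)-\nabla g(w'+v')}{w-w'}\ge-\kappa.
\end{equation}

Write $y_t=w_t+v_{t,b}$ and $\Delta_t=w_t-w_t'$. Since $F_J\ge0$,
\[
\widetilde F^r(w_t)\le(1+p)F_{S_b}(y_t)\le\widetilde F(y_t)+2pF_J(y_t).
\]
Let $q_t$ and $q_t'$ be the update directions of the two runs, and define
\[
x_t=\frac1M\big(\nabla F_{S_b}-\nabla\widetilde F\big)(y_t)=\frac pM\Big[(1+p)(\nabla F_J-\nabla F_{S_b})(y_t)+p\nabla F_{S_b}(y_t)\Big].
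\]
Apply \eqref{eq:mono} to $\widetilde F$ with $\kappa=2pF_J(y_t)$, and to the other micro-batches with $\kappa=0$. This gives $\ip{q_t-x_t-q_t'}{\Delta_t}\ge-\frac{2p}MF_J(y_t)$. Hence
\[
\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\frac{4\eta p}MF_J(y_t)+2\eta\|x_t\|\|\Delta_t\|+2\eta^2\big(\|q_t\|^2+\|q_t'\|^2\big).
\]
By Lemma~\ref{lem:regret} for both runs, the last terms sum to at most $8\eta R^2$. Let $\Delta=\max_{t\le T}\|\Delta_t\|$. Young's inequality and Cauchy--Schwarz give $2\Delta\eta\sum_t\|x_t\|\le\frac12\Delta^2+2\tau\eta\sum_t\|x_t\|^2$. Summing the recursion, we obtain
\begin{equation}\label{eq:delta}
\Delta^2\le16\eta R^2+\frac{8p}M\,\eta\sum_{t=1}^TF_J(y_t)+4\tau\eta\sum_{t=1}^T\|x_t\|^2.
\end{equation}

Now fix the sample and the original run, and average over $(b,J)$. The point $y_t$ does not depend on $J$, so $\E F_J(y_t)=\Phi(w_t)$. Given $b$, the vector $(\nabla F_J-\nabla F_{S_b})(y_t)$ has mean zero. Sampling without replacement has no more variance than sampling with replacement. By \eqref{eq:self}, the second moment of this vector is therefore at most $\frac2kF_{S_b}(y_t)$. It follows that
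\[
\E\|x_t\|^2\le\frac{p^2}{M^2}\Big(\frac8k+2p^2\Big)\Phi(w_t).
\]
Substitute into \eqref{eq:delta} and use $\eta\sum_t\Phi(w_t)\le R^2$:
\[
\E\Delta^2\le R^2\Big(16\eta+\frac{8p}M+\frac{32p}M\cdot\frac\tau n+\frac{8p^4\tau}{M^2}\Big).
\]
The lemma follows from $\tau\le n$ and $\|\widehat w-\widehat w'\|\le\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $v'$ be the lexicographically smallest maximizer of $F(\widehat w'+v)$ over $\|v\|\le r$. Given $(b,J)$, the point $\widehat w'+v'$ is independent of the examples in $J$. Using \eqref{eq:self} and $F_J\le F_{S_b}/p$, we get
\[
\E F^r(\widehat w')=\E F_J(\widehat w'+v')\le\frac2p\,\E F_{S_b}^r(\widehat w)+\E\|\widehat w-\widehat w'\|^2.
\]
By convexity and Lemma~\ref{lem:regret}, $\E F_{S_b}^r(\widehat w)=\E\Phi(\widehat w)\le R^2/\tau$. By \eqref{eq:self} again, $F^r(\widehat w)\le2F^r(\widehat w')+\|\widehat w-\widehat w'\|^2$. Lemma~\ref{lem:stab} now gives
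\[
\E F^r(\widehat w)\le R^2\Big(\frac4{p\tau}+48\eta+\frac{120p}M+\frac{24p^4\tau}{M^2}\Big).
\]
If $M\ge\tau$, take $k=m$. The expression in parentheses is then at most $48\eta+148/\tau$.

If $M<\tau$, take $k=\lceil m\sqrt{M/\tau}\rceil\le m$. Since $m\sqrt{M/\tau}=\sqrt{mn/\tau}\ge1$, we have $\sqrt{M/\tau}\le p\le2\sqrt{M/\tau}$. The expression is then at most $48\eta+244/\sqrt{M\tau}+384/\tau$. In both cases it is at most $400\mathcal E$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tuned}}

\begin{proof}
Take $\beta=D=1$ and let $\varepsilon=\max\{T^{-1/2},(MT)^{-1/3}\}$, so that $\varepsilon\le T^{-1/3}\le r^2$. For $\eta=\varepsilon/4$ we have $1\le\tau\le n$ and $\mathcal E=O(\varepsilon)$. Theorem~\ref{thm:upper} gives the upper bound.

For every $\eta>0$, we have $\eta+1/(\eta T)\ge T^{-1/2}$ and $\eta+(M\eta T)^{-1/2}\ge(MT)^{-1/3}$. Thus $\mathcal E\ge\varepsilon$, and Theorem~\ref{thm:lower} gives the lower bound when $\tau\ge1$.

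If $\tau<1$, use $f(w,z)=\frac14[1-r-w]_+^2$ on $\R$, with $w^\star=1$. Then $F^r(w)=\frac14[1-w]_+^2$ and $1-w_t=(1-\eta/2)^{t-1}\ge1/2$. Hence $F^r(\widehat w)\ge1/16$.
\end{proof}

\section{Proofs for Section~\ref{sec:onepass}}\label{app:onepass}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
Take $\beta=1$. Apply Lemma~\ref{lem:regret} with $M=1$, $T=n$ and $g_{t,1}=f(\cdot,z_t)$. It gives $\sum_tg_{t,1}^r(w_t)\le4D^2$. Since $z_t$ is independent of $w_t$, we have $F^r(w_t)\le\E[g_{t,1}^r(w_t)\mid w_t]$. The upper bound follows from the convexity of $F^r$.

For the lower bound, let $\mathcal Z=\{0,\pm1\}$. On $\R$, define $f(w,0)=0$ and $f(w,\sigma)=\frac12[D-r-\sigma w]_+^2$ for $\sigma=\pm1$. In instance $\sigma$, restrict $\mathcal Z$ to $\{0,\sigma\}$ and give $\sigma$ probability $1/(2n)$. This instance belongs to $\mathcal P(1,D,r)$, with $w^\star=\sigma D$, and
\[
F^r(w)=\frac1{4n}[D-\sigma w]_+^2.
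\]
With probability at least $1/2$ the sample consists of zeros. For at least one sign $\sigma$, the output on that sample satisfies $\sigma w\le0$ with probability at least $1/2$. On that instance, $\E F^r(w)\ge D^2/(16n)$.
\end{proof}

\end{document}
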